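\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\bk}{\mathbf k}
\newcommand{\bj}{\mathbf j}
\newcommand{\bd}{\mathbf d}
\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bbm}{\mathbf m}
\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\one}{\mathbf 1}

\title{Counting to Recover:\\ A Short Proof for the Sparse M\"obius Transform}
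\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The M\"obius transform explains a function of $n$ binary inputs by scoring the interactions among them. Kang, Erginbas, Butler, Pedarsani and Ramchandran gave a non-adaptive algorithm that recovers $K$ randomly located interactions with probability $1-O(1/K)$. It takes $O(Kn)$ samples in general, and $O(Kt\log n)$ samples, even with noise, when each interaction involves at most $t$ inputs. Their analysis relies on density evolution, rate-optimal group testing and spectral estimates for random matrices. We prove both guarantees from two union bounds, one binomial estimate and standard tail inequalities. The main observation is that a peeling decoder can trust anything that \emph{two} bins agree on, and that when no two bins agree, every bin is too small to mislead it. The proof allows arbitrary cancellation among the coefficients, which the original argument overlooks. It also extends the range of degrees $t=\Theta(n^\alpha)$ from $0<\alpha\le 0.409$ to $0<\alpha<1$.
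\end{abstract}

\section{Introduction}

A trained model often responds to a group of inputs in a way that no member of the group accounts for. The M\"obius transform measures these joint effects, but it has $2^n$ coefficients. The Sparse M\"obius Transform (SMT) of Kang et al.~\cite{kang} finds the $K$ non-zero ones from a small set of queries fixed in advance. It hashes each coefficient into three bins, reads off a coefficient that is alone in some bin, subtracts it, and continues. The algorithm is short, while its analysis draws on several large bodies of theory. How much of that theory is needed?

We show that counting is enough. With high probability, any $s$ coefficients occupy at least $2s$ bins. It follows that either some coefficient is alone in two of its bins, or no bin holds more than two coefficients. In the first case the two bins confirm each other, and in the second no confirmation is needed. The low-degree problem reduces to this argument by pooling the inputs into a few disjoint blocks. The noisy problem reduces to it by averaging and rounding.

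\paragraph{Defining the M\"obius Transform}
Each $f:\{0,1\}^n\to\mathbb R$ has a unique expansion
\begin{equation}\label{eq:mobius}
 f(\bbm)=\sum_{\bk\le\bbm}F(\bk),
\end{equation}
where $\le$ is coordinatewise. We call $F$ the M\"obius transform of $f$. For a function of $b$ inputs, taking differences along each coordinate in turn computes the transform in $O(b2^b)$ operations.

\subsection{Related Works}

\textbf{M\"obius Transform.} The two recovery theorems, the sampling pattern, the ratio test for singletons and the use of peeling in this problem are due to Kang et al.~\cite{kang}. Theirs is the only earlier proof that we know of. Wendler et al.~\cite{wendler} and Erginbas et al.~\cite{erginbas} handle worst-case locations, but use adaptive queries and assume that coefficients do not cancel. Our short derivation of the aliasing identity follows the subsampling lemma of~\cite{erginbas}.

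\textbf{Peeling and Verification.} The proof in~\cite{kang} imports its peeling theorem from Li et al.~\cite{spright}. We use a first-moment bound on expansion instead, a standard technique for codes and hash tables~\cite{sipser,iblt}. Trusting two equal measurements is an idea from verification decoding~\cite{luby,sudocodes}, where false agreement is usually excluded by an assumption on the values. We exclude it for all values, using the randomness of the locations and the count of cube vertices in a subspace associated with Odlyzko~\cite{odlyzko}. Houen, Pagh and Walzer~\cite{houen} also count configurations that imitate a singleton. Their decoder makes mistakes and later repairs them, whereas ours avoids them.

\textbf{Group Testing.} We locate a low-degree singleton with a form of the noisy column-matching decoder of Chan et al.~\cite{chan}, applied to random partitions as in the Count-Min sketch~\cite{countmin}. Its analysis is included. See~\cite{aldridge} for background.

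\subsection{Main Contributions}

We give a self-contained proof of the guarantees in Theorems 5.1 and 5.2 of~\cite{kang}. It replaces each of the three main parts of the original analysis.
\begin{itemize}
\item \emph{Peeling.} One union bound (Lemma~\ref{lem:expand}) replaces density evolution. A second (Lemma~\ref{lem:twin}) settles singleton detection in every setting.
\item \emph{Hashing.} Both bounds need only that no hash value is more than a constant times as likely as it would be under the uniform distribution. A binomial estimate (Lemma~\ref{lem:flat}) gives this. It replaces the entropy argument and the rate-one group testing theorem, which is where the exponent $0.409$ came from.
\item \emph{Noise.} Rounding makes the measurements used for detection exact (Lemma~\ref{lem:noise}). This replaces the non-central $\chi^2$ bounds, the eigenvalue estimate and the three verification propositions.
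\end{itemize}

\paragraph{Notation}
Products of binary matrices and vectors are Boolean. Thus $\bd\cdot\bk$ is $1$ if $\bd$ and $\bk$ have a common non-zero coordinate, and is $0$ otherwise. All other arithmetic is over $\mathbb R$, at unit cost per operation. We write $|\bk|$ for Hamming weight and $\bx|_I$ for the restriction of $\bx$ to the positions $I$. Sets of coordinates are identified with their indicator vectors.

\section{Understanding Assumptions: Locations, Values and Noise}

Throughout, $F$ is supported on $\bk_1,\dots,\bk_K$. We call $i\in[K]$ an \emph{item}, with \emph{location} $\bk_i$ and \emph{value} $v_i=F(\bk_i)\neq0$. The following models are those of~\cite{kang}.

\begin{assumption}[Uniform interactions]\label{ass:unif}
The locations are independent and uniform on $\{0,1\}^n$.
\end{assumption}

\begin{assumption}[Low-degree interactions]\label{ass:low}
The locations are independent and uniform on $\{\bk\in\{0,1\}^n:|\bk|\le t\}$.
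\end{assumption}

The values are arbitrary and may depend on the locations. We count a repeated location as a failure. Conditioning on distinct locations can then only raise the success probability, so the results also hold for sampling without replacement.

In the \emph{noisy setting}, each aliased coefficient $U_{c,p}(\bj)$ defined below is observed with an additive error $Z_{c,p}(\bj)$. These errors are i.i.d.\ $\mathcal N(0,\sigma^2)$. Every value is $\pm\rho$ for a known $\rho$, and the signal-to-noise ratio $\rho^2/\sigma^2$ is fixed. In the noiseless setting, read $Z_{c,p}(\bj)$ and $\sigma/\rho$ as zero.

\section{Algorithm Overview}

Algorithm~\ref{alg} is SMT with $C=3$ sampling groups and a prescribed order of peeling. Section~\ref{sec:singleton} defines what a bin \emph{reports} and how a location is identified.

\begin{algorithm}[ht]
\caption{SMT, with priority given to repeated reports}\label{alg}
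\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bH_1,\bH_2,\bH_3\in\{0,1\}^{b\times n}$, and a delay matrix $\bD$ with rows $\bd_1,\dots,\bd_P$
\STATE For all $c$ and $p$, sample $u_{c,p}$ as in \eqref{eq:sample} and compute its M\"obius transform $U_{c,p}$
\STATE $\hat F\gets0$
\FOR{$K$ steps}
 \STATE Choose a reporting bin, if possible one whose report is also made by another bin; stop if no bin reports
 \STATE Let $(\bx,v)$ be its report, identify the location $\bk$, and set $\hat F(\bk)\gets v$
 \STATE For all $c$ and $p$, subtract $v\,\one\{\bd_p\cdot\bk=0\}$ from $U_{c,p}(\bH_c\bk)$
\ENDFOR
\STATE \textbf{Output:} $\hat F$
\end{algorithmic}
\end{algorithm}

\subsection{Subsampling and Aliasing}

Let $\bh_{c,1},\dots,\bh_{c,b}$ be the rows of $\bH_c$. With a bar denoting the complement, the samples are
\begin{equation}\label{eq:sample}
 u_{c,p}(\bell)=f\Big(\,\overline{\bd_p\vee\textstyle\bigvee_{a:\,\ell_a=0}\bh_{c,a}}\,\Big),\qquad \bell\in\{0,1\}^b .
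\end{equation}
A vector $\bk$ lies below this query exactly when $\bd_p\cdot\bk=0$ and $\bH_c\bk\le\bell$. Group the terms of \eqref{eq:mobius} according to $\bj=\bH_c\bk$. Uniqueness of the M\"obius expansion then shows that the observed transform of $u_{c,p}$ is
\begin{equation}\label{eq:alias}
 U_{c,p}(\bj)=\sum_{i:\ \bH_c\bk_i=\bj}v_i\,\one\{\bd_p\cdot\bk_i=0\}+Z_{c,p}(\bj).
\end{equation}
We say that item $i$ lies in \emph{bin} $(c,\bj)$ if $\bH_c\bk_i=\bj$. Each item lies in three bins, one in each group $c$.

All three hashes are drawn from one matrix $\bG\in\{0,1\}^{L\times n}$. Call $\bx_i=\bG\bk_i$ the \emph{fingerprint} of item $i$, and call $\bG$ \emph{$A$-flat} if
\[
 \Pr(\bx_i=\bx)\le A\,2^{-L}\qquad\text{for every }\bx\in\{0,1\}^L .
\]
Under Assumption~\ref{ass:unif} we take $\bG=\bI$, so that $L=n$ and $A=1$. Under Assumption~\ref{ass:low} we take $L=3b$ and use the next lemma.

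\begin{lemma}[Disjoint blocks are flat]\label{lem:flat}
Suppose that Assumption~\ref{ass:low} holds, $L\ge6$ and $2L\le t\le n/L$. Let $w$ be the least integer with $(1-t/n)^w\le1/2$. Then $[n]$ contains $L$ disjoint blocks of size $w$, and the matrix with these blocks as rows is $A$-flat for an absolute constant $A$.
\end{lemma}

In both cases, let $b$ be the least integer with $B:=2^b\ge32AK$. We will always have $b\le L$. Put
\[
 r=\max\{0,\lceil(3b-L)/2\rceil\}.
\]
Choose $I_1,I_2,I_3\subseteq[L]$ of size $b$ that have $r$ positions in common and are otherwise disjoint. They fit because $r\le b$ and $3b-2r\le L$. Let $\bH_c$ consist of the rows of $\bG$ indexed by $I_c$, so that $\bH_c\bk_i=\bx_i|_{I_c}$. The overlap $r$ is zero except under Assumption~\ref{ass:unif} with $K=\Omega(2^{n/3})$.

\subsection{Message Passing to Resolve Collisions}

A correct step of Algorithm~\ref{alg} deletes one item from the sums \eqref{eq:alias} and leaves the noise unchanged. A bin with exactly one remaining item is a \emph{singleton}. The following lemma ensures that singletons never run out.

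\begin{lemma}[Expansion]\label{lem:expand}
Let $\bG$ be $A$-flat. Except with probability at most $2\cdot4^r/B$, every set $R$ of items occupies at least $2|R|$ bins.
\end{lemma}

\section{Singleton Detection and Identification}\label{sec:singleton}

The matrix $\bD$ contains $L+1$ \emph{detection rows}: the zero row and the rows of $\bG$. Consider a noiseless bin whose remaining items form the set $R$. By \eqref{eq:alias}, the zero row measures $\sum_{i\in R}v_i$, and row $a$ of $\bG$ measures $\sum_{i\in R}v_i(1-x_{i,a})$. By subtraction we therefore know
\[
 \bS(R):=\sum_{i\in R}v_i\bz_i,\qquad\text{where }\bz_i:=(1,\bx_i)\in\{0,1\}^{L+1}.
\]
The bin \emph{reports} $(\bx,v)$ if
\begin{equation}\label{eq:report}
 \bS(R)=v\,(1,\bx)\quad\text{with }v\ne0\text{ and }\bx\in\{0,1\}^L .
\end{equation}
This is the ratio test of~\cite{kang}. A singleton reports the fingerprint and value of its item. All fingerprints in bin $(c,\bj)$ equal $\bj$ on $I_c$, so any report of that bin satisfies $\bx|_{I_c}=\bj$.

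If values cancel, a bin with several items can also report. However, two different sets of items are unlikely to produce the same report.

\begin{lemma}[Agreement]\label{lem:twin}
Let $\bG$ be $A$-flat. Except with probability at most $18AKB/2^L$, the following holds for all non-zero values simultaneously. If each of $R,R'\subseteq[K]$ is contained in a bin, and both satisfy \eqref{eq:report} with the same $(\bx,v)$, then $R=R'$.
\end{lemma}

Under Assumption~\ref{ass:unif} the fingerprint is the location, so we identify $\bk=\bx$ and need no further rows.

\paragraph{Singleton Identification in the Low-Degree Setting}
Let $M=\lceil256(1+\sigma^2/\rho^2)\ln(nK)\rceil$. Draw $M$ independent partitions of $[n]$ into $2t$ classes, assigning each coordinate independently and uniformly. Add all $2tM$ classes to $\bD$ as \emph{identification rows}. Each coordinate $a$ lies in exactly $M$ of them. Given a bin that reports the value $v$, average its measurements over these $M$ rows and divide by $v$. Set $k_a=1$ if the result is below $1/4$, and $k_a=0$ otherwise.

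\paragraph{Extension to the Noisy Setting}
Include each detection row $M$ times. To test a bin, average the $M$ copies of each measurement, round to the nearest multiple of $\rho$, and apply \eqref{eq:report}. Since $L+1\le t$, these rows are fewer than the identification rows, and $P\le3tM$.

\begin{lemma}[Averaging]\label{lem:noise}
In the low-degree setting, with or without noise, the following holds with probability $1-O(1/K)$. After any sequence of correct steps, the vector $\bS(R)$ of every bin is computed exactly, and identification returns the correct location at every singleton.
\end{lemma}

\section{Results}

With the matrices above we obtain both guarantees. All queries are non-adaptive.

\begin{theorem}[Uniform interactions]\label{thm:unif}
Let Assumption~\ref{ass:unif} hold with $K\le2^{n-5}$. Algorithm~\ref{alg} uses $O(Kn)$ samples and $O(Kn^2)$ time, and returns $F$ with probability $1-O(1/K+K^2/2^n)$. In particular, the probability is $1-O(1/K)$ when $K=O(2^{\delta n})$ with $\delta\le1/3$.
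\end{theorem}

\begin{theorem}[Low-degree interactions, with or without noise]\label{thm:low}
Let Assumption~\ref{ass:low} hold with $K=O(\poly(n))$ and $t=\Theta(n^\alpha)$, where $0<\alpha<1$. In both the noiseless and the noisy setting, Algorithm~\ref{alg} uses $O(Kt\log n)$ samples and $O(Knt\log n)$ time, and returns $F$ with probability $1-O(1/K)$.
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proofs. Appendix~\ref{app:original}, on which the theorems do not depend, compares our choices with those of~\cite{kang}. It shows that the same proof covers their hash matrices, and their order of peeling whenever the values do not cancel. It also shows that their order can fail under Assumption~\ref{ass:unif} with values $\pm1$, which is why we prescribe one.

\section{Conclusion}

The guarantees for SMT follow from two facts about random fingerprints: sets of items occupy many bins, and different sets make different reports. Both facts survive a constant-factor change in the distribution of each fingerprint. This is why one argument serves both the uniform and the low-degree model.

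\paragraph{Limitations}
We have not optimized the ratio $B/K$, for which density evolution gives better constants. We take $\alpha>0$, as do the noisy detection lemmas in~\cite[Appendix C.7]{kang}, and make no claim for bounded $t$. The rounding step uses the stated noise model in full: distinct rows of $\bD$ receive independent errors even when their entries coincide.

\paragraph{Future Work}
It would be useful to have an equally short analysis when the errors come from many small M\"obius coefficients, or when the locations are correlated.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Main Theorems}

In Theorem~\ref{thm:low} we have $L=3b=O(\log n)$, so Lemma~\ref{lem:flat} applies for large $n$. Hence in both theorems $A=O(1)$ and $B=\Theta(K)$. Since $4^r\le\max\{1,2B^3/2^L\}$, Lemmas~\ref{lem:expand} and~\ref{lem:twin} fail with total probability $O(1/K+K^2/2^L)$. For $L=n$ this is the bound of Theorem~\ref{thm:unif}, and for $L=3b$ it is $O(1/K)$.

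Assume the conclusions of both lemmas, and of Lemma~\ref{lem:noise} in the low-degree setting. Suppose that all steps so far were correct and that $s\ge1$ items remain. It suffices to show that the algorithm now chooses a singleton.

First, \emph{a bin with exactly two remaining items $i,i'$ does not report}. The two items occupy at least four bins, so their fingerprints differ, say $x_{i,a}=1$ and $x_{i',a}=0$. Then \eqref{eq:report} would give $v_i\in\{0,v_i+v_{i'}\}$, which is impossible.

\paragraph{Case 1: two bins make the same report.}
By Lemma~\ref{lem:twin}, they hold the same non-empty set $R$ of remaining items. Three items of $R$ would occupy at most $2+3<6$ bins, so $|R|\le2$. We have excluded $|R|=2$, so both bins are singletons.

\paragraph{Case 2: no two bins make the same report.}
Then no item is alone in two bins. Let each occupied bin divide one unit of weight equally among its remaining items. Each item receives at most $1+\frac12+\frac12=2$, while the total weight is at least $2s$ by Lemma~\ref{lem:expand}. So each item receives exactly $2$: it is alone in one bin, and each of its other bins holds two items. Thus singletons exist, and no other bin reports.

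\paragraph{Complexity.}
There are $3BP$ queries, each formed in $O(n)$ time, and the transforms take $O(bBP)$ time. A step takes $O(nP)$ time and changes only three bins. Repeated reports are maintained in $O(L)$ time per change by storing the reports in a binary trie keyed by $\bx$; at most three bins share a key. The totals are $O(KP)$ samples and $O(KnP)$ time. Finally, $P=n+1$ in Theorem~\ref{thm:unif}, and $P\le3tM=O(t\log n)$ in Theorem~\ref{thm:low}. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Put $\theta=t/n\le1/L\le1/6$. Then $w\le\lceil(\ln2)/\theta\rceil\le1/\theta$, so $Lw\le n/2$ and the blocks fit.

Let $W\subseteq[n]$ be any set with $N:=n-|W|\ge n/2$, and let $\pi$ be the distribution of independent Bernoulli$(\theta)$ bits on $W$. As $t\le N/3$, we have $\binom N{h-1}\le\frac12\binom Nh$ for $h\le t$. Hence, for $\by\in\{0,1\}^W$ with $|\by|\le t$,
\[
 \Pr(\bk_i|_W=\by)=\frac{\sum_{h\le t-|\by|}\binom Nh}{\sum_{h\le t}\binom nh}
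 \le\frac{2\binom N{t-|\by|}}{\binom nt}
 =2\pi(\by)\,\frac{\Pr(\Bin(N,\theta)=t-|\by|)}{\Pr(\Bin(n,\theta)=t)} .
\]
By Stirling's formula, the largest point mass of $\Bin(N,\theta)$ is $\Theta((N\theta)^{-1/2})$ whenever $\theta\le1/2$ and $N\theta\ge1$. Here $N\theta\ge t/2$, and $t$ is the mode of $\Bin(n,\theta)$. The last ratio is therefore $O(1)$, and for every $\by$,
\begin{equation}\label{eq:dominate}
 \Pr(\bk_i|_W=\by)\le O(1)\cdot\pi(\by).
\end{equation}

Now let $W$ be the union of the blocks. Under $\pi$ the $L$ fingerprint bits are independent, and each is zero with probability $(1-\theta)^w\in[\frac{1-\theta}2,\frac12]$. So each fingerprint has $\pi$-probability at most $(1+\theta)^L2^{-L}\le e\,2^{-L}$. Apply \eqref{eq:dominate}. \qed

\subsection{Proof of Lemma~\ref{lem:expand}}

The $r$ shared bits divide the bins into $2^r$ classes of size $N=3B/2^r$, and the three bins of an item belong to one class. So if the conclusion fails, then for some $s$ there are $s$ items whose bins all lie among $u=\min\{2s-1,N\}$ bins of a single class.

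Fix these $u$ bins, and let $u_c$ of them belong to group $c$. The three bins of an item are determined by $3b-2r$ fingerprint bits. By flatness and the AM--GM inequality, they all lie in the fixed set with probability at most
\[
 A\,u_1u_2u_3\,2^{-(3b-2r)}\le A\,2^{-r}(u/N)^3 .
\]
Moreover, $\binom Nu(u/N)^{3s}\le e^u(u/N)^{3s-u}\le e^{2s}(2s/N)^{s+1}$. A union bound over the class, the items and the bins gives failure probability at most
\[
 2^r\sum_{s\ge1}\Big(\frac{eK}s\Big)^s\Big(\frac A{2^r}\Big)^se^{2s}\Big(\frac{2s}N\Big)^{s+1}
 =\frac{2\cdot4^r}{3B}\sum_{s\ge1}s\Big(\frac{2e^3AK}{3B}\Big)^s .
\]
Since $B\ge32AK$, the last sum is at most $\sum_s s2^{-s}=2$. \qed

\subsection{Proof of Lemma~\ref{lem:twin}}

A subspace of dimension at most $q$ contains at most $2^q$ binary vectors, because some set of at most $q$ coordinates determines the others.

Suppose that $R\ne R'$ lie in bins of groups $c$ and $c'$, and that $\bS(R)=\bS(R')=v(1,\bx)$ as in \eqref{eq:report}. After swapping the sets if necessary, there is an item $i^*\in R'\setminus R$. Put $Q=(R\cup R')\setminus\{i^*\}$ and $q=|Q|$. Then the following events occur, none of which refers to the values.
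\begin{enumerate}
\item The items of $R$ share a bin of group $c$.
\item For some binary vector $(1,\bx)\in\linspan\{\bz_i:i\in R\}$, the items of $Q\setminus R$ lie in bin $(c',\bx|_{I_{c'}})$.
\item The vector $\bz_{i^*}$ lies in $\linspan\{\bz_i:i\in Q\}$.
\end{enumerate}
Fix $c,c',i^*,R,R'$. Reveal the fingerprints of $R$, then those of $Q\setminus R$, and then that of $i^*$. An item lies in a given bin with probability at most $A/B$. So all three events occur with probability at most
\[
 B\Big(\frac AB\Big)^{|R|}\cdot2^q\Big(\frac AB\Big)^{q-|R|}\cdot\frac{2^qA}{2^L}
 =\frac{AB}{2^L}\Big(\frac{4A}B\Big)^q .
\]
There are $9K$ choices of $(c,c',i^*)$. Every other item is either outside $Q$, or inside it in one of three ways: in $R$ only, in $R'$ only, or in both. The union bound is therefore at most
\[
 \frac{9AKB}{2^L}\Big(1+\frac{12A}B\Big)^{K-1}\le\frac{9e^{3/8}AKB}{2^L}\le\frac{18AKB}{2^L},
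\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Fix the locations. If $k_{i,a}=0$, each of the $M$ identification rows containing $a$ is disjoint from $\bk_i$ independently, with probability $(1-\frac1{2t})^{|\bk_i|}\ge\frac12$. By Hoeffding's inequality, at least $3M/8$ of them are disjoint from $\bk_i$, except with probability $e^{-M/32}$.

Each bin uses $n+L+1$ averages, each over $M$ rows. Given the partitions, the noise in one average is $\mathcal N(0,\sigma^2/M)$. In the noisy setting it is below $\rho/8$ in absolute value, except with probability $2e^{-M\rho^2/(128\sigma^2)}$.

These are $O(nK)$ events, each failing with probability at most $2(nK)^{-2}$. So all of them hold with probability $1-O(1/K)$. None depends on which items have been removed.

On these events rounding is exact, since every sum of values $\pm\rho$ is a multiple of $\rho$. At a singleton holding item $i$, equation \eqref{eq:alias} shows that the normalized average for coordinate $a$ is below $1/8$ if $k_{i,a}=1$, and above $3/8-1/8=1/4$ if $k_{i,a}=0$. \qed

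\section{Relationship to the Original Formulation}\label{app:original}

\subsection{The Order of Peeling}

The decoder of~\cite{kang} accepts every report. The weight count in Case 2 shows that expansion always leaves a singleton. So that decoder also succeeds whenever only singletons report, and Lemma~\ref{lem:twin} is then unnecessary. This happens in the first two situations below, but not in the third.

\paragraph{Values that do not cancel.}
Suppose that no non-empty set of values sums to zero. This holds for positive values, and almost surely for independent values with a continuous distribution. In a bin with several remaining items, take a coordinate where two fingerprints differ. That coordinate of $\bS(R)$ is the sum of a non-empty proper subset of the values in $R$. It is neither zero nor the full sum, so the bin does not report.

\paragraph{Low degree with a longer fingerprint.}
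In Theorem~\ref{thm:low}, take $L=6b$, and suppose that the values are $\pm\rho$ or are independent of the locations. Fix a bin, a set $R$ containing two items $i\ne i'$, and the values on $R$. At least three of $0,v_i,v_{i'},v_i+v_{i'}$ are distinct. So for uniform fingerprints, each of the $5b$ coordinates not fixed by the bin passes the test \eqref{eq:report} independently with probability at most $3/4$. Flatness costs a factor $A^{|R|}$, and a union over signs costs $2^{|R|}$. Since $(3/4)^5<1/4$, the probability that any such set reports is at most
\[
 3B(1+2A/B)^K(3/4)^{5b}=O(1/K).
\]

\paragraph{A case where the order matters.}
Under Assumption~\ref{ass:unif}, take $K=2\lfloor2^{0.3n}\rfloor$ and $2^b=\Theta(K)$. Fix half of the values to be $1$ and half to be $-1$. A bin of the first group holds exactly three items, with values $1,1,-1$, with probability $\Omega(1)$. Hence there are $\Omega(K)$ such bins with probability $\Omega(1)$.

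Such a bin, with locations $\bk,\bk',\bk''$, reports exactly when $\bk+\bk'-\bk''$ is binary. Given the first hash, this happens independently for each bin with probability $(3/4)^{n-b}$; compare~\cite{odlyzko}. Since $K(3/4)^{n-b}\to\infty$, some such bin reports with probability $\Omega(1)$. The locations are distinct with probability $1-o(1)$. In that case the reported vector differs from all three locations in its bin, so it is outside the support. The decoder of~\cite{kang} gives it a non-zero coefficient and never resets that coefficient to zero. Theorem 5.1 of the preprint therefore needs either a hypothesis on the values or a safeguard such as our priority rule.

\subsection{Near-Constant Column Weight Designs}

In the low-degree setting, \cite{kang} takes the hashes from a design with $T=\Theta(t\log n)$ rows. Each column independently selects $\Delta=(T/t)\ln2+O(1)$ rows, uniformly and with replacement. Assume the hypotheses of Theorem~\ref{thm:low}, with $K\le n^\kappa$. Let $\bG$ consist of any $L\le(6\kappa+1)\log_2n$ rows fixed in advance. We show that $\bG$ is $O(1)$-flat with probability $1-O(1/K)$, so it can replace the matrix of Lemma~\ref{lem:flat}.

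A column of $\bG$ has weight at least $h$ with probability at most $(\Delta L/T)^h\le(L/t)^h$. It equals a given unit vector with probability $(1+O(1/\log n))(\ln2)/t$. By Chernoff and union bounds, the following hold with probability $1-O(1/K)$:
\begin{itemize}
\item all column weights are at most a constant $h=h(\alpha,\kappa)$;
\item at most $n/t$ columns have weight two or more;
\item each row meets $(1+O(1/\log n))(n/t)\ln2$ columns of weight one.
\end{itemize}
The set $W$ of non-zero columns then has size at most $n/2$, so \eqref{eq:dominate} applies.

Under $\pi$, condition on the bits in the columns of weight at least two, and let $Y$ be the number of ones among them. This forces at most $hY$ fingerprint bits. The others are independent, and each is zero with probability $\frac12+O(1/\log n)$. Every fingerprint therefore has $\pi$-probability at most
\[
 O(2^{-L})\,\mathbb E\,2^{hY}\le O(2^{-L})\,(1+2^ht/n)^{n/t}=O(2^{-L}).
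\]
By \eqref{eq:dominate}, $\bG$ is $O(1)$-flat.

\end{document}
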